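# On Universality of Higher-Order Limiting Coderivatives

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the limiting coderivatives of all orders of one fixed polyhedral multifunction, such as the normal cone mapping to the half-line. If its graph is a finite union of affine subspaces, the same holds in every order. In all other cases, each nonempty union of faces of a nonnegative orthant occurs, up to a linear isomorphism and a subspace factor, as a critical cone of the graph of some coderivative. The order needed is logarithmic in the length of a description of this union by monomial equations. In these cases the number of convex pieces also grows at least doubly exponentially with the order. For the normal cone mapping to the half-line, with the order as part of the input, membership in the graph of the coderivative is complete for polynomial time with logarithmically many alternations. It is therefore hard for the whole polynomial hierarchy.

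**Keywords** Higher-order coderivative · Limiting normal cone · M-stationarity · Polyhedral multifunction · Universality · Polynomial hierarchy

**Mathematics Subject Classifications (2020)** 49J53 · 90C33 · 05E45 · 68Q17

## 1 Introduction

In [5], Červinka, Outrata and Pištěk introduced the second-order limiting coderivative in order to study the stability of M-stationary points of mathematical programs with complementarity constraints (MPCCs). They wrote the graphs of $N_{\mathbb R_+}$, $D^*N_{\mathbb R_+}$ and $D^{**}N_{\mathbb R_+}$ as unions of two, three and eight convex cones, and they observed that their procedure can be continued to any order. It applies to finite unions of products of the sets $\mathbb R,\mathbb R_+,\mathbb R_-,\{0\}$, which are the local models of the ortho-disjunctive constraints of [2]. Limiting normal cones to general finite unions of polyhedra are computed in [1, 8]. These works show how to pass from one order to the next. To our knowledge, it has not been asked which sets arise when this step is repeated.

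We answer this question for one fixed polyhedral multifunction $Q$. One might expect a simple pattern, at least for $Q=N_{\mathbb R_+}$, since the construction then starts from a half-line and involves no data. We show that, unless $\operatorname{Gph}Q$ is a finite union of affine subspaces, the cone over every finite simplicial complex appears among the critical cones of the resulting graphs, up to a linear isomorphism and a subspace factor. The construction is efficient enough to give the exact complexity of evaluating the coderivatives of $N_{\mathbb R_+}$ of unbounded order.

The closest earlier results concern variable data. Tian and So [13] proved that testing first-order stationarity of a piecewise affine function is intractable. Jeroslow [9] related multilevel linear programs to the polynomial hierarchy, and Bolte et al. [4] studied the geometric and computational hardness of bilevel programs. In these works the difficulty is encoded in the given function or program. Here the multifunction is fixed, and only the order and the point of evaluation may be chosen. We use the word "universality" in the spirit of Mnëv's theorem [10], on which our proofs do not depend.

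One motivation comes from hierarchical optimization. Replacing a lower-level program by its optimality conditions turns an inequality into a constraint involving $\operatorname{Gph}N_{\mathbb R_+}$. Replacing the resulting MPCC by its M-stationarity conditions leads to $\operatorname{Gph}D^*N_{\mathbb R_+}$. Each further level raises the order by one, and so does a stability analysis as in [5].

Section 2 states the problem and develops a calculus of localizations. In Section 3 we use normal cones to perform operations on hypergraphs. Section 4 contains the universality theorem, and Section 5 treats the complexity of evaluation.

We follow the notation of [5, 11]. The positive reals are denoted by $\mathbb R_{++}$, the closure of $\Omega$ by $\overline\Omega$, and the contingent cone by $T_\Omega(u)$. The *regular normal cone* is the polar $\widehat N_\Omega(u)=T_\Omega(u)^\circ$. For closed $\Omega$, the graph of the *limiting normal cone* mapping $N_\Omega$ is the closure of the graph of $\widehat N_\Omega$. The *critical cones* of $\Omega$ are the sets
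$$T_\Omega(u)\cap v^\perp,\qquad u\in\Omega,\quad v\in\widehat N_\Omega(u).$$
The *limiting coderivative* of a multifunction $Q$ with closed graph is
$$D^*Q(a,b)(w)=\{z\mid (z,-w)\in N_{\operatorname{Gph}Q}(a,b)\}.$$
We call $Q$ *polyhedral* if its graph is a finite union of convex polyhedra.

## 2 Problem Statement and Preliminaries

**Definition 1** Put $D^{(0)}Q=Q$, and let $D^{(k+1)}Q$ be the multifunction
$$(a,b,w)\mapsto D^*(D^{(k)}Q)(a,b)(w).$$
We call $D^{(k)}Q$ the *limiting coderivative of order $k$*.

Thus $D^{(2)}Q$ is the mapping $D^{**}Q$ of [5, Definition 1]. For a set $\Omega$, not necessarily closed, let
$$\mathcal N\Omega=\overline{\{(u,v)\mid u\in\Omega,\ v\in\widehat N_\Omega(u)\}}.$$
Up to a signed permutation of coordinates, $\operatorname{Gph}D^{(k)}Q$ equals $\mathcal N^k(\operatorname{Gph}Q)$. Our main object is the sequence
$$\Lambda_0=\mathbb R_+,\qquad \Lambda_{k+1}=\mathcal N\Lambda_k\subset\mathbb R^{2^{k+1}},$$
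in which $\Lambda_{k+1}$ represents $\operatorname{Gph}D^{(k)}N_{\mathbb R_+}$.

Let $E$ be a finite index set. A *literal* is a symbol $+i$ or $-i$ with $i\in E$. A *sign vector* is a set of literals containing no opposite pair, and its *support* is the set of indices that occur in it. It is *full* if its support is $E$. We write $0$ for the empty sign vector and $\pm F=\{\pm i\mid i\in F\}$ for $F\subset E$.

A *sign set* on $E$ is a family $U$ of sign vectors such that
$$\sigma\subset\tau\subset\rho,\quad \sigma,\rho\in U\quad\Longrightarrow\quad\tau\in U.\tag{1}$$
We identify $U$ with the cone of all points of $\mathbb R^E$ whose sign vector belongs to $U$. Its closure consists of all subsets of its members. The closed sign sets are exactly the sets treated in [5, Theorem 1].

We say that a sign vector $\gamma$ is *normal to $U$ at* $\tau\in U$ if $\gamma$ and $\tau$ have disjoint supports and $\tau\cup\{g\}\notin U$ for all $g\in\gamma$. At a point with sign vector $\tau$, condition (1) shows that the convex hull of the contingent cone is generated by the vectors $\pm e_i$, $i\in\operatorname{supp}\tau$, together with the signed unit vectors $g$ for which $\tau\cup\{g\}\in U$. Hence the normal sign vectors are exactly the sign vectors of regular normals. Marking the dual coordinates by an asterisk, we obtain
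$$\mathcal NU=\{\sigma\cup\gamma^*\mid \gamma\text{ is normal to }U\text{ at some }\tau\in U\text{ with }\tau\supset\sigma\}.\tag{2}$$
This is a closed sign set on $E\cup E^*$.

**Definition 2** Let $\alpha,\beta$ be sign vectors with disjoint supports. The *minor* $U[\alpha,\beta]$ consists of all sign vectors $\sigma$ on $E\setminus\operatorname{supp}(\alpha\cup\beta)$ such that $\alpha\cup\sigma\in U$ and $\beta$ is normal to $U$ at $\alpha\cup\sigma$. We say that $\alpha$ is *contracted* and $\beta$ is *deleted*.

The terminology is borrowed from oriented matroids [3]. Deleting a literal that occurs in no member of $U$ merely sets its coordinate to zero. Both $\mathcal N$ and the formation of minors commute with Cartesian products.

A nonempty closed cone $K$ is a *local factor* of a closed set $\Omega$ if, near one of its points $\bar u$, the set $\Omega$ coincides with $\bar u+A(K\times L)$, where $L$ is a subspace and $A$ is an invertible matrix. This relation is transitive. If it holds, then $\mathcal NK$ is a local factor of $\mathcal N\Omega$ at $(\bar u,0)$, with the matrix $\operatorname{diag}(A,A^{-\top})$ up to a permutation of columns.

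The next lemma is a counterpart, for sign sets, of the reduction lemma for convex polyhedra, cf. [7].

**Lemma 1** *Let $U$ be a sign set.*

*(i) Its minors are sign sets, and $U[\alpha,\beta][\alpha',\beta']=U[\alpha\cup\alpha',\beta\cup\beta']$.*

*(ii) For every sign vector $\delta$ with the same support as $\beta\cup\alpha^*$,*
$$\mathcal N(U[\alpha,\beta])=(\mathcal NU)[\alpha\cup\beta^*,\delta].$$

*(iii) One has $\alpha\cup\beta^*\in\mathcal NU$ if and only if $U[\alpha,\beta]\ne\emptyset$. In this case $\mathcal N(U[\alpha,\beta])$ is a local factor of $\mathcal NU$.*

*Proof* By (1), if $\beta$ is normal at a member of $U$, then it is normal at every larger member whose support avoids $\operatorname{supp}\beta$. Consequently $U[\alpha,\beta]$ satisfies (1). For the same reason, $\gamma$ is normal to $U[\alpha,\beta]$ at $\tau$ if and only if $\beta\cup\gamma$ is normal to $U$ at $\alpha\cup\tau$. This proves (i). By (2), the members of $\mathcal NU$ containing $\alpha\cup\beta^*$ are therefore exactly the sign vectors $\alpha\cup\beta^*\cup\rho$ with $\rho\in\mathcal N(U[\alpha,\beta])$. All of them vanish on $\operatorname{supp}\delta$, and (ii) and (iii) follow. □

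We write
$$U\to_jV$$
if $V$ is obtained from $U$ by $j$ applications of $\mathcal N$, interleaved with any number of minors and signed renamings of coordinates. By Lemma 1, $V$ is then a single minor $(\mathcal N^jU)[\alpha,\beta]$, up to a signed renaming. The formulas of that lemma produce $\alpha$ and $\beta$ from the list of operations in time polynomial in $2^j|E|$ and in the length of the list.

Some coordinates will serve as parameters. If $U$ is a sign set on $E\cup X$ and $s$ is a full sign vector on $X$, we call $U_s=U[s,0]$ a *fibre* of $U$.

**Lemma 2** *Fix a list of operations on sign sets on $E$ that contains $j$ applications of $\mathcal N$. Then $U\to_jV$ for a sign set $V$ whose fibre $V_s$ is, for every $s$, the result of applying this list to $U_s$.*

*Proof* By Lemma 1, $(U[\alpha,\beta])_s=U_s[\alpha,\beta]$ and $\big((\mathcal NU)[0,-X^*]\big)_s=\mathcal N(U_s)$. □

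For a sign set $U$ on $E$ we put
$$\mathcal RU=(\mathcal NU)[0,-E^*].$$
This is again a sign set on $E$, and $U\to_1\mathcal RU$. Let $\tau^-$ denote the full sign vector obtained from $\tau$ by adding $-i$ for every $i\notin\operatorname{supp}\tau$.

**Lemma 3** *One has*
$$\mathcal RU=\{\sigma\in\overline U\mid \tau^-\in U\text{ for all }\tau\in U\text{ with }\tau\supset\sigma\}.$$
*In particular, $\mathcal R$ interchanges $\mathbb R_+$ and $\mathbb R_{++}$.*

*Proof* By (2), a sign vector $\sigma$ on $E$ belongs to $\mathcal NU$ exactly when $\sigma\in\overline U$. Further, no $\sigma\cup\{-i^*\}$ belongs to $\mathcal NU$ exactly when $\tau\cup\{-i\}\in U$ for all $\tau\in U$ containing $\sigma$ and all $i\notin\operatorname{supp}\tau$. Iterating this condition gives $\tau^-\in U$. The converse follows from (1). □

*Example 1* After a change of sign, $\Lambda_1=\{u\in\mathbb R^2_+\mid u_1u_2=0\}$. Its limiting normal cone at the origin is the cone of M-stationarity,
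$$Y=\mathbb R^2_-\cup(\mathbb R\times\{0\})\cup(\{0\}\times\mathbb R).$$
Lemma 3 gives $\mathcal RY=\mathbb R^2_-\setminus\{0\}$. The origin is removed because of the two positive half-axes, which distinguish M-stationarity from strong stationarity. Their removal would leave $\mathcal R\mathbb R^2_-=\mathbb R^2_-$. The next section uses this effect as a switch.

## 3 Normal Cones to Unions of Faces of $\mathbb R^n_+$

A *hypergraph* $\mathcal H$ on $E$ is a family of nonempty subsets of $E$, called edges. Its size is $\|\mathcal H\|=2+|E|+\sum_{H\in\mathcal H}|H|$. Identifying $F\subset E$ with $+F$, we define the sign sets
$$\operatorname{Ind}(\mathcal H)=\{F\mid F\text{ contains no edge}\},\qquad \operatorname{Tr}(\mathcal H)=\{F\mid F\text{ meets every edge}\}.$$
As a cone,
$$\operatorname{Ind}(\mathcal H)=\Big\{u\in\mathbb R^E_+\ \Big|\ \prod_{i\in H}u_i=0\text{ for all }H\in\mathcal H\Big\}.$$
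Every nonempty union of faces of $\mathbb R^E_+$, that is, the cone over any simplicial complex on $E$, has this form.

Three rules follow directly from Definition 2.

* **(a)** Deleting $-i$ from $\operatorname{Ind}(\mathcal H)$ removes the vertex $i$ and all edges containing it.
* **(b)** If $\{i\}$ is not an edge, contracting $+i$ removes $i$ from $E$ and from each edge.
* **(c)** Let $\mathcal C$ be another hypergraph on $E$. For each $C\in\mathcal C$, add to $\mathcal H$ a new vertex $g_C$ and the edges $\{g_C,i\}$, $i\in C$. Call the result $\mathcal H'$. Deleting all $+g_C$ from $\operatorname{Ind}(\mathcal H')$ gives $\operatorname{Ind}(\mathcal H)\cap\operatorname{Tr}(\mathcal C)$.

Let $\mathcal H^w$ arise from $\mathcal H$ by adding, for each $i\in E$, a new vertex $i'$ and the pendant edge $\{i,i'\}$. For graphs this is the whisker construction of [14].

**Lemma 4** *Up to a signed renaming, $\mathcal N\operatorname{Tr}(\mathcal H)=\operatorname{Ind}(\mathcal H^w)$. In particular, $\operatorname{Tr}(\mathcal H)\to_1\operatorname{Ind}(\mathcal H)$.*

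*Proof* The normals at $F\in\operatorname{Tr}(\mathcal H)$ are the sign vectors $-S$ with $S\cap F=\emptyset$. By (2), $\mathcal N\operatorname{Tr}(\mathcal H)$ consists of all $(+F)\cup(-S^*)$ with $F\cap S=\emptyset$ and $E\setminus S\in\operatorname{Tr}(\mathcal H)$. The last condition means that $S\in\operatorname{Ind}(\mathcal H)$. Rename $-i^*$ as $+i$ and $+i$ as $+i'$. The second assertion follows from (a). □

The following lemma is the central step. It provides new coordinates that switch edges off.

**Lemma 5** *Let all edges of a hypergraph $\mathcal H$ on $E$ have at least two elements. Let $X$ be disjoint from $E$, and let $B_x\subset E$ be given for $x\in X$. For $S\subset X$ put*
$$B(S)=\bigcup_{x\in S}B_x,\qquad \mathcal H_S=\{H\in\mathcal H\mid |H\cap B(S)|\le1\}.$$
*Consider the sign set $U=\operatorname{Ind}(\mathcal H)\cap\operatorname{Tr}(\{B_x\cup\{x\}\mid x\in X\})$ on $E\cup X$. Then:*

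*(i) $U\to_2\{M\cup S\mid S\subset X,\ M\subset E,\ M\in\operatorname{Tr}(\mathcal H_S)\}$;*

*(ii) $U\to_2Z$ for a sign set $Z$ on $E\cup X$ with fibres $Z_s=\operatorname{Tr}(\mathcal H_S)$, where $S=\{x\mid +x\in s\}$.*

*Proof* Call $F\subset E$ a *witness* of a sign vector $\gamma$ on $E$ if $\gamma$ is normal to $\operatorname{Ind}(\mathcal H)$ at $F$. This means that $F$ contains no edge, that $F\cap\operatorname{supp}\gamma=\emptyset$, and that $F\cup\{p\}$ contains an edge whenever $+p\in\gamma$.

Let $Y$ be the closed sign set of all $\gamma$ having a witness. Let $Y_S$ consist of those $\gamma\in Y$ none of whose witnesses meets $B(S)$. Enlarging $\gamma$ can only reduce its set of witnesses, so $Y_S$ is upward closed in $Y$. We first show that
$$\mathcal RY_S=\{-M\mid M\in\operatorname{Tr}(\mathcal H_S)\}.\tag{3}$$

A full sign vector can only have the witness $\emptyset$. Since no edge is a singleton, $-E$ is the only full member of $Y$, and it belongs to $Y_S$. By Lemma 3, $\mathcal RY_S$ thus consists of those $-M$ for which no $\tau\in Y_S$ containing $-M$ has a positive literal.

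Suppose that $\tau\in Y_S$ contains $-M$ and $+p$. Take a witness $F$ of $\tau$ and an edge $H\subset F\cup\{p\}$. Then $H\cap M=\emptyset$ and $H\cap B(S)\subset\{p\}$, so $M\notin\operatorname{Tr}(\mathcal H_S)$.

Conversely, suppose that some $H\in\mathcal H_S$ misses $M$. Passing to a smaller edge, we may assume that $H$ is inclusion-minimal in $\mathcal H$. Choose $p\in H$ with $H\cap B(S)\subset\{p\}$, and put
$$\tau=\{+p\}\cup\big(-(E\setminus H)\big).$$
Then $H\setminus\{p\}$ is a witness of $\tau$ and contains all its other witnesses. Hence $\tau\in Y_S$. Since $\tau$ contains $-M$ and $+p$, this proves (3).

Next we compute $\mathcal NU$. Let $F\subset E$ and $A\subset X$ satisfy $F\cup A\in U$. The normals at $F\cup A$ are the sign vectors $\gamma\cup(-S)$ such that $F$ is a witness of $\gamma$ and $S\subset X\setminus A$. In $\mathcal NU$, set the primal coordinates $E$ to zero and rename $E^*$ as $E$. By (2), the result is
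$$W=\left\{\gamma\cup(+A)\cup(-S^*)\ \middle|\ \begin{array}{l}A,S\subset X\text{ are disjoint, and }\gamma\text{ has a}\\ \text{witness that meets }B_x\text{ for all }x\in S\end{array}\right\},$$
and $U\to_1W$.

To prove (i), delete $-X^*$ from $W$. This gives
$$V=\{\gamma\cup(+A)\mid A\subset X,\ \gamma\in Y_{X\setminus A}\}.$$
Membership in $V$ is preserved when $A$ is enlarged, and every $Y_S$ is upward closed in $Y$. Hence the normals at $\gamma\cup(+A)$ are the sign vectors $\delta\cup(-S)$, where $\delta$ is normal to $Y$ at $\gamma$ and $S\subset X\setminus A$. For sign vectors $\sigma,\delta$ on $E$ we may therefore take $A=X\setminus S$ in (2), which yields
$$\sigma\cup\delta^*\cup(-S^*)\in\mathcal NV\quad\Longleftrightarrow\quad\sigma\cup\delta^*\in\mathcal NY_S.$$
Deleting $-X$ and $-E^*$ from $\mathcal NV$ thus gives $\{\sigma\cup(-S^*)\mid S\subset X,\ \sigma\in\mathcal RY_S\}$. Now use (3) and reverse all signs.

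To prove (ii), set the coordinates $X$ of $W$ to zero and rename $-x^*$ as $+x$. The resulting sign set $W'$ satisfies $W'[0,s]=Y_S$ for every full $s$ on $X$, where $S=\{x\mid +x\in s\}$. Put
$$Z=(\mathcal NW')[0,(-X)\cup(-E^*)].$$
Lemma 1 gives $Z[s^*,0]=\mathcal R(W'[0,s])=\mathcal RY_S$. It remains to use (3), reverse the signs on $E$, and rename $X^*$ as $X$. □

As a consequence, we can copy vertices into prescribed edges. It is essential that many vertices can be copied at the same time.

**Lemma 6** *Let all edges of $\mathcal H$ have at least two elements.*

*(i) One has $\operatorname{Ind}(\mathcal H)\to_3\operatorname{Ind}(\mathcal H^w)$.*

*(ii) Let $P,J\subset E$ be disjoint. Suppose that every edge has at most one vertex in $P$, and that every edge missing $P$ has at most one vertex in $J$. Form $\mathcal H'$ by introducing a copy $i'$ of each $i\in J$ and replacing each edge $H$ that meets $P$ by $H\cup\{i'\mid i\in H\cap J\}$. Then $\operatorname{Ind}(\mathcal H)\to_9\operatorname{Ind}(\mathcal H')$.*

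*Proof* Lemma 5(i) with $X=\emptyset$ gives $\operatorname{Ind}(\mathcal H)\to_2\operatorname{Tr}(\mathcal H)$. Hence (i) follows from Lemma 4.

For (ii), apply (i) twice and remove the superfluous vertices by (a). In six steps this attaches a path with edges $\{i,g_i\}$ and $\{g_i,i'\}$ to each $i\in P\cup J$. Delete all $+g_i$. By (c), we obtain the set $U$ of Lemma 5 with $B_{i'}=\{i\}$. Apply Lemma 5(i), and then contract $+i'$ for all $i\in P$.

The result consists of the sets $M\cup\{i'\mid i\in S\}$, with $M\subset E$ and $S\subset J$, such that every edge $H$ satisfies
$$H\cap M\ne\emptyset\quad\text{or}\quad|H\cap(P\cup S)|\ge2.$$
If $H$ meets $P$, the second alternative means that $H\cap S\neq\emptyset$. If $H$ misses $P$, it is impossible. So we have reached $\operatorname{Tr}(\mathcal H')$ in eight steps, and Lemma 4 supplies the ninth. □

## 4 Critical Cones of Higher-Order Coderivatives

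We begin with the half-line.

**Theorem 1** *There is an absolute constant $c\geq1$ with the following property. Let $\mathcal H,\mathcal C$ be hypergraphs on a common vertex set, let $n=\|\mathcal H\|+\|\mathcal C\|$, and let $k\ge c\log_2n$. Then, up to a signed renaming,*
$$\operatorname{Ind}(\mathcal H)\cap\operatorname{Tr}(\mathcal C)=\Lambda_k[\alpha,\beta]$$
*for some sign vectors $\alpha,\beta$, which can be computed in time polynomial in $2^k$.*

*Proof* We construct first stars, then bipartite graphs, and finally general hypergraphs.

*Stars.* Let $m\ge1$. The set $\Lambda_1$ is $\operatorname{Ind}$ of a single edge with two vertices. Apply Lemma 6(ii) to a single edge with $h$ vertices, taking one vertex as $P$ and the others as $J$. This gives a single edge with $2h-1$ vertices. After $\lceil\log_2m\rceil$ applications, and after contracting the surplus vertices, we have one edge $\{g,v_1,\dots,v_m\}$.

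Attach a pendant edge $\{g,w\}$ by Lemma 6(i) and (a), and delete $+g$. The remaining sets are those that contain $w$ or contain all of $v_1,\dots,v_m$. They form $\operatorname{Tr}$ of the star with edges
$$H_e=\{w,v_e\},\qquad e=1,\dots,m.$$
Lemma 4 turns this into $\operatorname{Ind}$ of the same star.

*Bipartite graphs.* Let $G$ be a bipartite graph with edges $e=1,\dots,m$. Label the vertices on each side by distinct binary words of length $t\ge1$, and let $\pi(e)$ be the label of the left endpoint of $e$. We enlarge the edges $H_e$ of the star, keeping $v_e$ in $H_e$ only.

Let $l<t$. Suppose that for each word $a$ of length $l$ there is a vertex $w_a$ lying in exactly those $H_e$ for which $\pi(e)$ begins with $a$. For $l=0$ the centre $w$ is such a vertex. For $b=0$ and then for $b=1$, apply Lemma 6(ii) with
$$J=\{w_a\mid a\text{ has length }l\},\qquad P=\{v_e\mid\text{letter }l+1\text{ of }\pi(e)\text{ is }b\}.$$
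Every edge has exactly one vertex in $J$ and at most one in $P$, so the lemma applies. The copy of $w_a$ has the property required of $w_{ab}$.

After $2t$ applications, each left vertex of $G$ is represented by a vertex lying in exactly the correct edges. Starting again from $w$, do the same for the right side. Then contract all vertices that do not represent vertices of $G$. By (b), the result is $\operatorname{Ind}(G)$. The number of applications of $\mathcal N$ so far is $O(t+\log m)$. A graph without edges is obtained by adding a disjoint edge and removing it afterwards by (a).

*Hypergraphs.* Let $\mathcal H'$ be the hypergraph formed from $\mathcal H$ and $\mathcal C$ in (c). Let $G$ be its vertex-edge incidence graph, which has size $O(n)$. Using (c), Lemma 4 and (c) again, we obtain
$$\operatorname{Ind}(G)\to_0\operatorname{Tr}(\mathcal H')\to_1\operatorname{Ind}(\mathcal H')\to_0\operatorname{Ind}(\mathcal H)\cap\operatorname{Tr}(\mathcal C).$$

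Altogether we have used $O(\log n)$ applications of $\mathcal N$. Any larger number is also possible, because $\Lambda_0\to_1\Lambda_0$ by (a). All operations are explicit, so Lemma 1 yields $\alpha$ and $\beta$ within the stated time. □

The logarithmic order cannot be improved in general: since $\Lambda_k\subset\mathbb R^{2^k}$, even the minor $\mathbb R^n_+$ requires $k\ge\log_2n$.

To pass to other multifunctions, we show that the half-line is almost always present.

**Lemma 7** *Let $\Omega$ be a finite union of convex polyhedra that is not a finite union of affine subspaces. Then $\Lambda_0$ or $\Lambda_1$ is a local factor of $\mathcal N\Omega$. If the polyhedra are rational, the point, the subspace and the matrix can be chosen rational.*

*Proof* Choose a finite arrangement of affine hyperplanes such that $\Omega$ is a union of its relatively open cells. On each cell $C\subset\Omega$ the regular normal cone has a constant value $\widehat N(C)$, which is orthogonal to the direction space of $C$. Thus
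$$\mathcal N\Omega=\bigcup_{C\subset\Omega}\overline C\times\widehat N(C),\tag{4}$$
cf. [1]. Call a cell of $\Omega$ maximal if it is not in the closure of another cell of $\Omega$. By assumption, the affine hull $L$ of some maximal cell $C_0$ is not contained in $\Omega$. After a translation, $L$ is a subspace.

Choose $\bar v\in L^\perp$ outside finitely many proper subspaces of $L^\perp$, so that it is orthogonal to the direction space of a cell only when that space lies in $L$. Call a cell $C$ *active* if $C\subset\Omega$ and $\bar v\in\widehat N(C)$.

The cell $C_0$ is active, since $\widehat N(C_0)=L^\perp$. As $\Omega$ is closed, some cell open in $L$ lies outside $\Omega$. Hence there are cells $C_1,C_2$, open in $L$ and separated by a cell $C_{12}$ of codimension one in $L$, such that $C_1$ is active and $C_2$ is not. Fix $\bar u\in C_{12}$. An active cell with $\bar u$ in its closure lies in $L$. So near $(\bar u,\bar v)$ only $C_1$, and possibly $C_{12}$, contribute to (4).

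Let $u\in\Omega\cap L$ and $\bar v\in\widehat N_\Omega(u)$. On a cell of $\Omega$ with $u$ in its closure, the function $\langle\bar v,\cdot\rangle$ is nonpositive. It is therefore either negative throughout or identically zero, and in the latter case the cell lies in $L$. Thus $T_\Omega(u)\cap\bar v^\perp=T_{\Omega\cap L}(u)$. Since $T_\Omega(u)$ is a finite union of finitely generated cones, its polar coincides near $\bar v$ with
$$\bar v+T_{\Omega\cap L}(u)^\circ.\tag{5}$$

For $u\in C_1$, the set (5) is $L^\perp$. If $C_{12}$ is not active, $\mathcal N\Omega$ therefore coincides near $(\bar u,\bar v)$ with $\overline{C_1}\times L^\perp$, and $\Lambda_0$ is a local factor.

If $C_{12}$ is active, then $\langle\bar v,\cdot\rangle\le0$ on $\Omega$ near $\bar u$. Hence $C_2\not\subset\Omega$, for otherwise $C_2$ would be active. So $K=T_{\Omega\cap L}(\bar u)$ is a half-space of $L$. By (4) and (5), $\mathcal N\Omega$ coincides locally with $(\bar u,\bar v)+\mathcal NK$, and $\Lambda_1$ is a local factor. For rational polyhedra all choices can be made rational. □

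**Theorem 2** *Let $Q$ be a polyhedral multifunction, and put $\Omega_k=\operatorname{Gph}D^{(k)}Q$. If $\operatorname{Gph}Q$ is a union of $r$ affine subspaces, then every $\Omega_k$ is a union of at most $r$ affine subspaces. If $\operatorname{Gph}Q$ is not a finite union of affine subspaces, the following statements hold.*

*(i) For every hypergraph $\mathcal H$ and every $k\ge c'\log_2\|\mathcal H\|$, some critical cone of $\Omega_k$ is linearly isomorphic to the product of $\operatorname{Ind}(\mathcal H)$ and a subspace. The constant $c'$ depends neither on $Q$ nor on $\mathcal H$.*

*(ii) For $k\ge2$, every representation of $\Omega_k$ as a union of convex sets has at least $2^{2^{\lfloor(k-2)/3\rfloor}}$ members.*

*Proof* Let $\Omega$ be a finite union of affine subspaces $a_i+L_i$, none contained in another. A dense subset of each of them meets no other, and so $\mathcal N\Omega=\bigcup_i(a_i+L_i)\times L_i^\perp$. This gives the first assertion by induction.

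In the remaining case, Lemma 7 shows that $\Lambda_{k-1}$ or $\Lambda_k$ is a local factor of $\Omega_k$ for every $k\ge1$.

(i) A critical cone of a local factor gives a critical cone of $\Omega_k$, up to a linear isomorphism and a subspace factor. So it suffices to treat $\Lambda_j$ for $j\in\{k-1,k\}$. For suitable $c'$, Theorem 1 with $\mathcal C=\emptyset$ gives $\operatorname{Ind}(\mathcal H)=\Lambda_j[\alpha,\beta]$. This minor contains $0$, so $\beta$ is normal at $\alpha$.

Choose points $u,v$ with sign vectors $\alpha,\beta$. No member of $\Lambda_j$ containing $\alpha$ contains a literal of $\beta$. Hence every $h\in T_{\Lambda_j}(u)$ satisfies $v_ih_i\le0$ for all $i$, and $h\perp v$ exactly when $h$ vanishes on $\operatorname{supp}\beta$. Consequently
$$T_{\Lambda_j}(u)\cap v^\perp=\mathbb R^{\operatorname{supp}\alpha}\times\{0\}^{\operatorname{supp}\beta}\times\Lambda_j[\alpha,\beta].$$

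(ii) Write $\Lambda_1=\operatorname{Ind}(\{\{a,b\}\})$, and delete $+a$ and $+b$ from $\mathcal N\Lambda_1$. What remains are the sign vectors that are normal to $\Lambda_1$ only at $0$. The only such vector is $\{-a,-b\}$, so this minor is an open quadrant. Applying $\mathcal N$ closes it and adds two coordinates that vanish identically. Thus $\mathbb R_+\to_3\mathbb R_+^2$.

Taking products and using $\Lambda_0\to_1\Lambda_0$, we get $\Lambda_0\to_j\mathbb R^q_+$ for $q=2^t$ and all $j\ge3t$. By Lemma 1(iii), $\Lambda_1^q$ is a local factor of $\Lambda_j$ for $j\ge3t+1$, and hence of $\Omega_k$ for $k\ge3t+2$. Finally, $\Lambda_1^q$ contains the $2^q$ points of $\{(\varepsilon,0),(0,\varepsilon)\}^q$, but no midpoint of two distinct ones. □

For $Q=N_{\mathbb R_+}$, formula (2) represents $\Omega_k$ by at most $3^{2^k}$ convex cones, one for each sign vector in $\Lambda_k$. In this case the growth is therefore doubly exponential from both sides.

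*Example 2* The graph of the subdifferential of $x\mapsto|x|$ is polyhedral and is not a finite union of affine subspaces. Its coderivatives are the higher-order limiting subdifferentials of the absolute value, in the sense of [5, Example 2]. By Theorem 2, their graphs have among their critical cones the cone over any triangulated compact manifold, up to a linear isomorphism and a subspace factor.

## 5 Complexity of Evaluating the Coderivatives

The *evaluation problem* for a fixed multifunction $Q$ asks, given $k$ and a rational vector $z$, whether $z\in\operatorname{Gph}D^{(k)}Q$. All coordinates of $z$ are written out, so the input has length at least $2^k$. The size of the ambient space is therefore not in itself a source of hardness.

Let $\Sigma^p_{\log}$ be the class of languages decided by alternating Turing machines [6] in polynomial time with $O(\log n)$ alternations. It contains every level of the polynomial hierarchy [12] and is contained in PSPACE.

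We identify a full sign vector with the truth assignment in which the positive coordinates are true. The first step is to realize a Boolean formula inside the sets $\Lambda_k$.

**Lemma 8** *Let $\varphi$ be a formula of length $n\ge2$ in the variables $X$. Suppose that it is a conjunction of nonempty positive clauses and of negative clauses $\neg x\vee\neg y$ with $x\ne y$. Then $\Lambda_0\to_kV$ with $k=O(\log n)$, where $V$ is a sign set on $X$ whose full members are the satisfying assignments of $\varphi$. The operations can be found in polynomial time.*

*Proof* Let $\mathcal H$ consist of pairwise disjoint edges $H_C$, one for each clause $C$. If $C$ is positive, $H_C$ has two vertices for each variable of $C$. If $C$ is negative, it has one vertex for each of its two variables. Let $B_x$ be the set of all vertices associated with $x$.

Consider an assignment $s$ with set $S$ of true variables. For positive $C$, we have $H_C\in\mathcal H_S$ exactly when $C$ is violated. For negative $C$, we have $H_C\in\mathcal H_S$ exactly when $C$ is satisfied.

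Theorem 1 and Lemma 5(ii) give, in $O(\log n)$ steps, a sign set with fibres $\operatorname{Tr}(\mathcal H_S)$. By Lemma 2 we may operate on all fibres at once. Set all but one coordinate of each edge to zero. The fibre becomes a product over the clauses, with the factor $\mathbb R_{++}$ if $H_C\in\mathcal H_S$ and the factor $\mathbb R_+$ otherwise.

Deleting the negative literal turns $\mathbb R_+$ into $\{0\}$ and $\mathbb R_{++}$ into $\emptyset$. Do this in the factors of the positive clauses. Then apply $\mathcal R$, which interchanges $\mathbb R_+$ and $\mathbb R_{++}$ in the remaining factors, and delete their negative literals as well. The final fibre is nonempty exactly when $s$ satisfies $\varphi$. Only the coordinates $X$ are left, so this fibre is nonempty exactly when $s\in V$. □

The second step eliminates a block of variables. Call a sign set *solid* if each of its members is contained in a full member.

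**Lemma 9** *Let $V$ be a sign set on a disjoint union $X'\cup X''$, and put $V'=(\mathcal RV)[0,+X'']$. Then $V'$ is solid. If $V$ is solid or $X''=\emptyset$, then a full sign vector $p$ on $X'$ belongs to $V'$ if and only if*
$$\{\tau\in V\mid\tau\text{ is full},\ \tau\supset p\}=\{p\cup(-X'')\}.\tag{6}$$

*Proof* By Lemma 3, $\mathcal RV$ is upward closed in $\overline V$. Hence a sign vector $\sigma$ on $X'$ belongs to $V'$ exactly when the family $V(\sigma)=\{\tau\in V\mid\tau\supset\sigma\}$ has three properties: it is nonempty, it is closed under $\tau\mapsto\tau^-$, and none of its members contains a literal from $+X''$.

Let $\sigma\in V'$ and $\tau\in V(\sigma)$, and let $p$ be the restriction of $\tau^-$ to $X'$. Then $\tau^-\in V(p)\subset V(\sigma)$, so $V(p)$ has all three properties. Thus $p\in V'$, and $V'$ is solid.

For full $p$ the three properties imply (6). Conversely, suppose that (6) holds and that $V$ is solid or $X''=\emptyset$. Then every member of $V(p)$ is contained in $p\cup(-X'')\in V$, and the three properties follow. □

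**Theorem 3** *The evaluation problem for $N_{\mathbb R_+}$ is $\Sigma^p_{\log}$-complete under polynomial-time many-one reductions, even for vectors with entries in $\{-1,0,1\}$.*

*Proof* We may work with the sets $\Lambda_k$. By (2), membership of $\sigma\cup\gamma^*$ in $\Lambda_{k+1}$ is decided as follows. Guess $\tau\supset\sigma$ with support disjoint from that of $\gamma$. Then branch universally over the assertions $\tau\in\Lambda_k$ and $\tau\cup\{g\}\notin\Lambda_k$, $g\in\gamma$. This recursion uses time polynomial in $2^k$ and $O(k)$ alternations, so the problem lies in $\Sigma^p_{\log}$.

For hardness, fix a language in $\Sigma^p_{\log}$ and an input of length $n$. Group the choices of the machine into alternating blocks, padded so that the first and the last block are existential. Encode the computation by the Cook–Levin construction, placing its auxiliary variables in the last block. In polynomial time this produces an equivalent sentence
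$$\exists y^1\,\neg\exists y^2\,\neg\exists y^3\cdots\neg\exists y^j\ \psi(y^1,\dots,y^j),\tag{7}$$
where $\psi$ is in conjunctive normal form, the blocks $y^t$ are nonempty, and $2\le j=O(\log n)$. Put $\psi_j=\psi$ and $\psi_{t-1}=\neg\exists y^t\,\psi_t$. Then (7) is the sentence $\exists y^1\psi_1$.

Let $X_t$ contain two variables $[y]$ and $[\neg y]$ for each variable $y$ in block $t$. For $t\ge2$, let it also contain a flag $d_t$. Let $\varphi$ be the conjunction of the following clauses:

* $d_t\vee[y]\vee[\neg y]$ for each $y$ in block $t$, where $d_1$ is omitted;
* $\neg[y]\vee\neg[\neg y]$ for each $y$;
* $\neg d_t\vee\neg[\ell]$ for each $t\geq2$ and each Boolean literal $\ell$ of the blocks $t,\dots,j$;
* $d_j\vee\bigvee_{\ell\in C}[\ell]$ for each clause $C$ of $\psi$.

Call an assignment of $X_t$ *proper* if its flag, when present, is false and exactly one variable of each pair is true. It then encodes a value of $y^t$. Call it *idle* if the flag is true and all other variables are false. The satisfying assignments of $\varphi$ consist of $i\ge1$ proper blocks followed by $j-i$ idle blocks, with the sole restriction that $\psi$ holds when $i=j$.

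Take $V$ from Lemma 8, and reverse the signs of the flags, so that the idle assignment of $X_t$ is $-X_t$. Define
$$V_j=\mathcal RV,\qquad V_{t-1}=(\mathcal RV_t)[0,+X_t],\quad t=j,\dots,2.$$
All these sets are solid by Lemma 9. We claim that the full members of $V_t$ are exactly

1. the assignments with $i$ proper blocks followed by $t-i$ idle blocks, where $1\le i<t$;
2. the assignments with $t$ proper blocks that satisfy $\psi_t$.

For $t=j$ this follows from Lemma 9 with $X''=\emptyset$. Suppose that it holds for some $t\geq2$, and consider the full extensions in $V_t$ of an assignment $p$ of the first $t-1$ blocks. If $p$ consists of proper blocks followed by at least one idle block, it has exactly one extension, the idle one. If all its blocks are proper, it has the idle extension, and it has no other exactly when $\psi_{t-1}$ holds. Any other $p$ has no extension. By (6), the claim holds for $t-1$.

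Since $V_1$ is solid, (7) is true if and only if $V_1\ne\emptyset$. We have obtained $V_1$ from $\Lambda_0$ in $k=O(\log n)+j=O(\log n)$ steps. Hence $V_1$ is a renamed minor $\Lambda_k[\alpha,\beta]$, where $\alpha$ and $\beta$ are computable in time polynomial in $n$. By Lemma 1(iii), (7) is true if and only if $\alpha\cup\beta^*\in\Lambda_{k+1}$. □

**Corollary 1** *Let $\operatorname{Gph}Q$ be a fixed finite union of rational convex polyhedra that is not a finite union of affine subspaces. Then the evaluation problem for $Q$ is $\Sigma^p_{\log}$-hard. Unless the polynomial hierarchy collapses, the sets $\operatorname{Gph}D^{(k)}Q$ are not projections of mixed-integer linear systems with rational data of encoding length polynomial in $2^k$.*

*Proof* Put $\Omega=\operatorname{Gph}Q$. By Lemma 7, $\mathcal N\Omega$ coincides with $\bar z+A(\Lambda_i\times L)$ on an open neighborhood $O$ of $\bar z$, where $i\in\{0,1\}$ and the data are rational. By induction, $\mathcal N^{k+1}\Omega$ coincides with
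$$(\bar z,0)+A_k(\Lambda_{i+k}\times L_k)$$
at all points whose first block of coordinates lies in $O$. Here $L_k$ is a subspace and, up to a permutation of columns, $A_k$ is block diagonal with blocks $A$ and $A^{-\top}$. For a small rational $\varepsilon>0$ independent of $k$, the map $z\mapsto(\bar z,0)+\varepsilon A_k(z,0)$ therefore reduces the problem of Theorem 3 to the evaluation problem for $Q$.

Mixed-integer linear feasibility belongs to NP. Formulations of polynomial length would thus give $\mathrm{coNP}\subset\mathrm{NP/poly}$. By Yap's theorem [15], this inclusion implies that the polynomial hierarchy collapses to its third level. □

## 6 Conclusion

The short formulas of [5] for the first two coderivatives of $N_{\mathbb R_+}$ begin a universal sequence. Its critical cones model all finite simplicial complexes, its number of convex pieces is doubly exponential in the order, and its membership problem is hard for every level of the polynomial hierarchy. Universality and the lower bound on the number of pieces hold for every polyhedral multifunction whose graph is not a finite union of affine subspaces.

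These results are asymptotic in the order and do not affect the usefulness of explicit formulas of low order. The exact growth rate remains open. If $r_k$ is the least number of convex pieces of $\operatorname{Gph}D^{(k)}N_{\mathbb R_+}$, our bounds place all limit points of $k^{-1}\log_2\log_2r_k$ in the interval $[1/3,1]$.
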